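# Universal Vertex Classification: Arbitrary Link Functions, Few Labels, Bounded Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of a vertex label in a latent position graph. Universally consistent rules have been known only for special link functions, and only when the degrees diverge. We remove both restrictions. First, a polynomial-time rule attains the Bayes risk for every measurable link function, whenever the average degree and the number of labeled vertices diverge, however slowly. At bounded degree the Bayes risk is unattainable, and the natural benchmark is an oracle that knows the model. Our main result is that a single rule, which knows nothing about the model, asymptotically matches this oracle at every level of sparsity, provided that its graph is larger by an arbitrarily small fraction. This holds even if the oracle receives $o(n)$ additional labels. The proof shows that predicting the edges of a new vertex optimally suffices for predicting its label optimally.

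## 1 Introduction

This paper concerns classification when the features are hidden and only a graph generated from them is observed. Each vertex has a latent position $X_i$ and a label $Y_i$, and two vertices are joined with probability $\rho\,\kappa(X_i,X_j)$. The learner sees the graph and some of the labels, and must predict another label.

With observed Euclidean features, Stone [24] showed that one rule attains the Bayes risk for every distribution. Sussman, Tang and Priebe [25] proved an analogue for graphs whose link function $\kappa$ is a dot product. Tang, Sussman and Priebe [26] proved one for positive definite universal kernels. These results are universal in the distribution of $(X,Y)$, but not in the link function, which is equally unknown. They also do not cover bounded average degree, where positions cannot be estimated consistently. We ask whether one rule can be asymptotically optimal for all link functions and all levels of sparsity.

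**Main results.** We analyze two rules, neither of which has a tuning parameter. Both partition the vertices and take a majority vote in each cell.

- In Theorem 2 we show that the polynomial-time rule CutVote is Bayes-consistent for every measurable link function, as soon as $n\rho$ and the number of labels diverge. Both conditions are necessary. The guarantee extends to unbounded integrable link functions and survives adversarial edits of a vanishing fraction of the edges.
- In Theorem 4 we show that the rule LinkVote, on $n$ vertices, is asymptotically at least as accurate as the optimal rule for the true model on $(1-\delta)n$ vertices. This holds for every $\delta>0$, every model and every sparsity sequence. On average over graph sizes no slack is needed (Corollary 5). LinkVote is not computationally efficient.
- In Theorem 6 we give a four-block model on which our rules have vanishing error, while every rule that inspects a neighborhood of bounded radius is no better than a coin toss.

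**Related work.** The authors of [26] observe that any diverging number of labels suffices for their rule, and they sketch an extension to sparser graphs within their class of kernels. Borgs et al. [6] estimate arbitrary integrable graphons at diverging degree, and give an efficient estimator when the degree distribution is atomless. Diao et al. [13] study the stability of clustering methods under graphon convergence.

At bounded degree, optimal accuracy is known to be attainable in the symmetric two-block model [22, 27], and in more general block models with a strong signal [8]. Abbe and Sandon [2] recover communities with unknown parameters, and Abbe, Li and Sly [1] estimate the part of a graphon above the Kesten–Stigum threshold. Kanade, Mossel and Schramm [18] study a vanishing fraction of revealed labels in symmetric block models. We know of no earlier optimality result covering all block models, let alone all link functions.

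Majority votes over data-dependent partitions are classical [12]. We choose the partition by an empirical error bound and compare it with a fixed fine partition, as Kontorovich, Sabato and Weiss [19] and Hanneke et al. [16] do in metric spaces. The partitions of CutVote are the weak regularity partitions of Frieze and Kannan [14], computed with the algorithm of Alon and Naor [3]. Sparse versions appear in [7, 9], the cut norm was used for community detection in [15], and weak regularity was related to similarity of vertices in [21]. Theorem 2 combines these tools with an approximation argument.

Theorem 4 uses Barron's chain-rule argument for Bayesian mixtures [5] and the cavity device of adding one vertex, for which see [10]. Its main new ingredient is Lemma 9(b). The proof of that lemma uses the standard two-replica calculation of a likelihood norm [20] and Maurey's sampling argument [23]. Part (a) is akin to the regularity lemma for measures in [4].

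**Paper outline.** Section 2 fixes notation and Section 3 presents the rules. Section 4 states the results and some open problems. Sections 5 and 6 outline the proofs, which are given in full in the appendices.

## 2 Setting and Notation

Let $(\mathcal X,\mathcal B)$ be a measurable space and $\mathcal Y$ a finite label set. A *model* consists of a probability measure $\bar\mu$ on $\mathcal X\times\mathcal Y$, with marginal $\mu$ on $\mathcal X$, and a symmetric measurable function $\kappa:\mathcal X^2\to[0,1]$.

Let $n\ge3$, $1\le m<n$ and $\rho\in(0,1]$. Draw $(X_i,Y_i)_{i\in[n]}$ i.i.d. from $\bar\mu$. Given these, the graph $G$ contains each pair $ij$ independently with probability $\rho\kappa(X_i,X_j)$. Independently, draw a uniform $m$-subset $L\subset[n]$ and a uniform vertex $v\notin L$.

A rule $\mathsf A$, possibly randomized, receives $G$, $L$, $(Y_i)_{i\in L}$ and $v$, and predicts $Y_v$. Its probability of error is $\operatorname{err}(\mathsf A;n,m,\rho)$. The *oracle risk* is
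$$
r(n,m,\rho):=\inf_{\mathsf A}\operatorname{err}(\mathsf A;n,m,\rho),
$$
where the rule may depend on the model and on $\rho$. Our rules know only $\mathcal Y$.

Positions with identical rows $\kappa(x,\cdot)$ cannot be distinguished through the graph. Accordingly, let $\mathcal A$ be the $\sigma$-algebra generated by the functions
$$
\kappa g(x):=\int\kappa(x,x')g(x')\,d\mu(x'),\qquad g:\mathcal X\to[-1,1]\text{ measurable}.
$$
The *Bayes risk* $R^*$ is the minimum of $\mathbb P(h(X)\ne Y)$ over $\mathcal A$-measurable classifiers $h$. If $\mathcal X$ is standard Borel and distinct points have distinct rows in $L_1(\mu)$, then $\mathcal A=\mathcal B$. In that case $R^*$ is the usual Bayes risk with observed features. We write $R_0:=1-\max_y\mathbb P(Y=y)$.

For a vertex set $H$ and a map $h:H\to\mathcal Y$, let $\widehat{\operatorname{err}}(h,H)$ be the fraction of $i\in H$ with $h(i)\ne Y_i$. For a partition $\Pi$ of $H$, let $e(\Pi,H)$ be its minimum over maps that are constant on the cells of $\Pi$.

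For $n\times n$ matrices, put
$$
\langle M,M'\rangle:=n^{-2}\sum_{i,j}M_{ij}M'_{ij},\qquad \|M\|_\square:=\max_{f,g\in[-1,1]^n}\langle M,fg^\top\rangle .
$$
The matrix $M_\Pi$ is obtained by averaging $M$ over each product of two cells of $\Pi$. This operation is an orthogonal projection. It does not increase $\|\cdot\|_\square$, since the averaging can be transferred to $f$ and $g$.

Finally, let $p$ be a real function on the subsets of $[k]$, and let $\Sigma$ be a partition of $[k]$. Let $S_\Sigma p$ be the average of $p$ over all permutations of $[k]$ that preserve each cell. The *asymmetry* of $p$ is
$$
\Delta(p,\Sigma):=\sum_{J\subseteq[k]}|p(J)-S_\Sigma p(J)|.
$$
It vanishes exactly when $p(J)$ depends only on the counts $(|J\cap C|)_{C\in\Sigma}$.

## 3 Majority vote over graph partitions

Both rules end with the same step, called Vote. Its input is a vertex set $H$, a labeled subset $T\subset H$ of size $s\le|H|/2$, and a list of at most $2s$ partitions of $H$. For each listed $\Pi$, let $h_\Pi$ assign to every cell the majority label of its members in $T$. Vote returns the classifier $h_\Pi$ that minimizes
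$$
\widehat{\operatorname{err}}(h_\Pi,T)+\operatorname{pen}(\Pi),\qquad \operatorname{pen}(\Pi):=\sqrt{\frac{2(|\Pi|\ln|\mathcal Y|+2\ln s)}{s}} .
$$
All ties are broken in a fixed order.

**Proposition 1.** *Fix $H$, its labels and the list. Let $T$ be a uniform $s$-subset of $H$, and let $v$ be uniform in $H\setminus T$. The output $\hat h$ of Vote satisfies, for every listed $\Pi$,*
$$
\mathbb P(\hat h(v)\ne Y_v)\le e(\Pi,H)+\operatorname{pen}(\Pi)+2/s .
$$

*Proof.* Apply Hoeffding's inequality for sampling without replacement [17] and a union bound. With probability at least $1-2/s$, every listed $\Pi'$ and every $h$ constant on its cells satisfy $\widehat{\operatorname{err}}(h,H)-\widehat{\operatorname{err}}(h,T)\le\operatorname{pen}(\Pi')/2$. Since $|H|/(|H|-s)\le2$, this gives
$$
\widehat{\operatorname{err}}(h,H\setminus T)\le\widehat{\operatorname{err}}(h,T)+\operatorname{pen}(\Pi').
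$$
Let $h^\circ$ attain $e(\Pi,H)$. On the event above, the choice of $\hat h$ yields $\widehat{\operatorname{err}}(\hat h,H\setminus T)\le\widehat{\operatorname{err}}(h^\circ,T)+\operatorname{pen}(\Pi)$. Take expectations. ∎

The first rule uses the following theorem of Alon and Naor [3]. There are an absolute constant $c>0$ and a deterministic polynomial-time algorithm that, given a rational matrix $M$, finds $f,g\in\{\pm1\}^n$ with
$$
\langle M,fg^\top\rangle\ge c\|M\|_\square. \tag{1}
$$

**Algorithm 1 (CutVote).** Let $A$ be the adjacency matrix.

1. Set $s:=\min(m,\lfloor n/2\rfloor)$ and $\Pi_0:=\{[n]\}$.
2. For $t=0,\dots,s-1$, find $f,g$ satisfying (1) for $A-A_{\Pi_t}$. Split each cell of $\Pi_t$ according to $(f_i,g_i)$ to obtain $\Pi_{t+1}$.
3. Run Vote on $H=[n]$, a uniform $s$-subset $T$ of $L$, and $\Pi_1,\dots,\Pi_s$. Return $\hat h(v)$.

This takes polynomial time. Each $\Pi_t$ depends only on the graph and has at most $4^t$ cells.

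The second rule uses a fixed mixture of block models. A *rational block model* is given by a positive rational probability vector $\pi$ on $[b]\times\mathcal Y$ and a symmetric $b\times b$ matrix $B$ with positive rational entries. It draws types and labels $(\tau_i,Y_i)$ i.i.d. from $\pi$, and joins $ij$ with probability $\min(1/2,B_{\tau_i\tau_j}/n)$. Fix an enumeration of these models. Let $Q_n$ be the law of $(G,Y_1,\dots,Y_n)$ under the uniform mixture of the first $n$ of them. It has full support and is invariant under renumbering of the vertices.

**Algorithm 2 (LinkVote).** Write $N(u)$ for the set of neighbors of $u$.

1. Set $s:=\lfloor\sqrt m\rfloor$. Let $H$ consist of $v$ and a uniform $(2s-1)$-subset of $L$. Let $T$ be a uniform $s$-subset of $H\setminus\{v\}$.
2. Compute $\Pi_1,\dots,\Pi_s$ as in Algorithm 1.
3. Number the $n_0:=n-2s$ vertices outside $H$ as $1,\dots,n_0$, with the labeled ones first. Let $O_k$ consist of the graph induced on $[k]$ and the observed labels in $[k]$.
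4. For $t=1,\dots,s$:
   - Draw $k=k_t$ uniformly from $\{\lfloor(1-1/t)n_0\rfloor,\dots,n_0-1\}$.
   - Let $q_k$ be the conditional law of $N(k+1)\cap[k]$ given $O_k$, under $Q_n$.
   - Find a partition $\Sigma_t$ of $[k]$ into at most $t$ cells that minimizes $\Delta(q_k,\Sigma_t)$.
   - Partition the vertices $u\in H$ by their *signatures* $(\min(t,|N(u)\cap C|))_{C\in\Sigma_t}$. Call this partition $\Gamma_t$.
5. Run Vote on $H$ and $T$, with $\Gamma_1,\dots,\Gamma_s$ and the restrictions of $\Pi_1,\dots,\Pi_s$ to $H$. Return $\hat h(v)$.

We have $|\Gamma_t|\le(t+1)^t$. Conditionally on the positions, all labels, $G$, $H$, $L\setminus H$ and $(k_t)$, the list is fixed and $(T,v)$ has the distribution required by Proposition 1.

## 4 Main results

We begin with diverging degree.

**Theorem 2.** *For every model, if $m_n\to\infty$ and $n\rho_n\to\infty$, then*
$$
\operatorname{err}(\mathrm{CutVote};n,m_n,\rho_n)\to R^* .
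$$
*The limit superior remains at most $R^*$ under either or both of the following changes.*

1. *The link function is only nonnegative and integrable, the edge probabilities are $\min(1,\rho_n\kappa)$, and $\rho_n\to0$.*
2. *Before $L$ and $v$ are drawn, an adversary who sees the graph, positions and labels adds or deletes edges within a deterministic budget of $o(n^2\rho_n)$.*

The condition $m_n\to\infty$ is needed already for constant $\kappa$, where the task is to learn the likelier side of a coin. The next bound shows that $n\rho_n\to\infty$ is needed in every model with $R^*<R_0$.

**Proposition 3.** *For every model, $r(n,m,\rho)\ge R^*+(1-\rho)^{n-1}(R_0-R^*)$.*

At bounded degree the benchmark must therefore be the oracle risk. No general formula for it is known, and the next theorem does not require it to converge.

**Theorem 4.** *Fix any model and any $\delta\in(0,1)$, and put $n':=\lfloor(1-\delta)n\rfloor$. Let $\rho_n\in(0,1]$ be arbitrary and let $m_n\to\infty$. If $\ell_n<n'$ and $\ell_n\le m_n+o(n)$, then*
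$$
\limsup_{n\to\infty}\big[\operatorname{err}(\mathrm{LinkVote};n,m_n,\rho_n)-r(n',\ell_n,\rho_n)\big]\le0 .
$$

For example, LinkVote with $\log\log n$ labels is asymptotically as accurate as an oracle that knows the model, sees 99% of the vertices, and has $n/\log\log n$ labels.

The slack $\delta$ allows for sudden drops in the oracle risk as the graph grows. Such drops affect only a vanishing fraction of graph sizes.

**Corollary 5.** *For every model and every nondecreasing sequence $m_n\to\infty$ with $1\le m_n<n$,*
$$
\lim_{\bar n\to\infty}\ \sup_{0<\rho\le1}\ \frac1{\bar n}\sum_{n=3}^{\bar n}\big|\operatorname{err}(\mathrm{LinkVote};n,m_n,\rho)-r(n,m_n,\rho)\big|=0 .
$$

Both of our rules use the whole graph. Call a rule *$j$-local* if it sees only the isomorphism type of the rooted ball of radius $j$ about $v$, with the observed labels. Message passing for $j$ rounds with prescribed update functions is an example.

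**Theorem 6.** *There is a model with four positions, two labels and $R^*=0$ for which the following holds. If $n\rho_n\le n^{o(1)}$ and $j$ is fixed, the error of every sequence of $j$-local rules tends to $1/2$, even with $m=n-1$.*

**Open problem 1.** Does Theorem 4 hold with $\delta=0$ and $\ell_n=m_n$ for some rule?

**Open problem 2.** In some block models of bounded degree, the oracle risk is conjectured to be unattainable in polynomial time even with known parameters [11]. Is there one efficient rule that competes with all efficient rules tailored to the model?

## 5 Bayes-consistency of CutVote at diverging degree

We outline the proof of Theorem 2. Details are in Appendix B.

1. The matrix $A/\rho$ is close in cut norm to a bounded matrix of link values. Heavy tails and adversarial edits contribute little to this norm.
2. An energy increment argument shows that, after a bounded number of refinements, $A/\rho$ is close to its own block averages (Lemma 7).
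3. Each function $\kappa g$ is then nearly constant on the cells. These functions generate $\mathcal A$, so the Bayes classifier is nearly constant on the cells too (Lemma 8).

The number of cells needed for a given accuracy does not grow with $n$. Hence any diverging number of labels suffices.

## 6 On the optimality of LinkVote at bounded degree

At bounded degree the positions cannot be recovered, and the model need not be identifiable from the data. The proof of Theorem 4, in Appendix C, estimates neither. It studies the neighborhood of a new vertex, conditionally on everything the oracle knows about the earlier vertices. Let $p$ be the law of this neighborhood, and write $p=\sum_yp^y$ according to the label of the new vertex.

1. The mixture $Q_n$ is within relative entropy $o(n)$ of the truth (Lemma 10). Thus $q_k$ is close to $p$ for most $k$. Giving the oracle $o(n)$ more labels does not change this.
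2. Some partition with boundedly many cells makes $p$ nearly symmetric (Lemma 9(a)). By the first step, LinkVote finds one.
3. Every partition that makes $p$ nearly symmetric does the same for each $p^y$ (Lemma 9(b)). Consequently the signature of the new vertex predicts its label almost as well as its full neighborhood does.

The third step is false for general mixtures, since asymmetric components can have a symmetric sum. Here the components are mixtures of product measures. A component that favors part of a cell also favors *pairs* from that part. This effect enters as a square, so other components cannot cancel it.

## Appendix A. Lower bounds

**Proof of Proposition 3.** Let $\kappa_0$ be the conditional expectation of $\kappa$ given $\mathcal A\otimes\mathcal B$, under $\mu\otimes\mu$. For bounded measurable $f,g$,
$$
\iint\kappa_0(x,x')f(x)g(x')\,d\mu\,d\mu=\int\mathbb E[f\mid\mathcal A]\,\kappa g\,d\mu=\int f\,\kappa g\,d\mu,
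$$
because $\kappa g$ is $\mathcal A$-measurable. Hence $\kappa_0=\kappa$ almost everywhere.

Generate each edge $vi$ as the product of a Bernoulli$(\rho)$ coin and an independent Bernoulli$(\kappa_0(X_v,X_i))$ coin. Reveal the coins of the first kind to the rule. Whatever their values, the observations are conditionally independent of $Y_v$ given $X_v^{-1}(\mathcal A)$, so the error is at least $R^*$. With probability $(1-\rho)^{n-1}$ all the revealed coins are zero. The observations are then independent of $Y_v$, and the error is at least $R_0$. ∎

**Proof of Theorem 6.** Let $X$ be uniform on $\mathbb Z_4$ and let $Y$ be its parity. Set $\kappa(x,x')$ equal to $1$, $1/2$ or $0$ according as $x-x'$ is $0$, $\pm1$ or $2$. The rows are distinct, so $R^*=0$. For every position $x$ and parity $y$,
$$
\sum_{x'\equiv y\ (\mathrm{mod}\ 2)}\kappa(x,x')=1. \tag{2}
$$

Condition on $X_v$ and explore the ball breadth first. Processing a vertex reveals its edges to undiscovered vertices, and the positions of the vertices so discovered. Stop if more than $z=n^{1/4}$ vertices have been found. The expected size of the ball is at most $\sum_{i\le j}(n\rho)^i\le n^{o(1)}$, so stopping has probability $o(1)$.

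Given the history, the undiscovered positions are independent. Each has law proportional to $\prod_u(1-\rho\kappa(X_u,\cdot))$, where $u$ ranges over the processed vertices. Its four masses are therefore $(1+O(z\rho))/4$. By (2), each undiscovered vertex is joined to the current vertex and has label $y$ with probability $(\rho/4)(1+O(z\rho))$.

Replacing all these probabilities by $\rho/4$ changes the law of the labeled exploration tree by $O(nz^2\rho^2)=o(1)$ in total variation. The resulting law, with the root label omitted, does not depend on $X_v$. An unexamined edge between discovered vertices occurs with probability at most $z^2\rho=o(1)$. Thus the observed ball is asymptotically independent of the fair bit $Y_v$. ∎

## Appendix B. Proof at diverging degree

The asymptotic arguments here and in Appendix C apply equally along subsequences.

**Lemma 7.** *Let $M=A/\rho$. Suppose that $\|M-K\|_\square\le\varepsilon$ for a matrix $K$ with entries in $[0,\beta]$. Then $\|K-M_{\Pi_t}\|_\square\le(1+3/c)\varepsilon$ for some $t\le\beta^2/\varepsilon^2$.*

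*Proof.* Suppose that $\|M-M_{\Pi_t}\|_\square>3\varepsilon/c$, and let $f,g$ be the vectors found at step $t$. The matrix $fg^\top$ is constant on products of cells of $\Pi_{t+1}$. Therefore
$$
\langle K_{\Pi_{t+1}}-K_{\Pi_t},fg^\top\rangle=\langle K-K_{\Pi_t},fg^\top\rangle\ge c\|M-M_{\Pi_t}\|_\square-2\varepsilon>\varepsilon .
$$
In the norm induced by $\langle\cdot,\cdot\rangle$, the matrix $fg^\top$ has norm one, so $K_{\Pi_{t+1}}-K_{\Pi_t}$ has norm greater than $\varepsilon$. These increments are orthogonal, and their squared norms sum to at most $\beta^2$. Hence the supposition fails for some $t\le\beta^2/\varepsilon^2$. The triangle inequality completes the proof. ∎

**Lemma 8.** *If $n\rho_n\to\infty$, then in each of the settings of Theorem 2,*
$$
\lim_{t\to\infty}\limsup_{n\to\infty}\mathbb E\,e(\Pi_t,[n])\le R^* .
$$

*Proof.* For a measurable $\phi:\mathcal X\to\mathbb R$, put
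$$
a_{n,t}(\phi):=\mathbb E\min_z\frac1n\sum_{i=1}^n\min(1,|\phi(X_i)-z_i|),
$$
where $z$ ranges over vectors constant on the cells of $\Pi_t$. This quantity is nonincreasing in $t$. Call $\phi$ *resolved* if $\lim_t\limsup_na_{n,t}(\phi)=0$. By the triangle inequality, a Lipschitz function of finitely many resolved functions is resolved. So is a limit in $\mu$-measure of resolved functions.

We claim that $\kappa g$ is resolved whenever $|g|\le1$. (For unbounded $\kappa$, set $\kappa g=0$ on the null set of nonintegrable rows.) Fix $\varepsilon\in(0,1)$. Choose $\beta$ so that $\kappa_\beta:=\min(\kappa,\beta)$ satisfies $\|\kappa-\kappa_\beta\|_1\le\varepsilon^2/2$, taking $\beta=1$ if $\kappa\le1$. For large $n$ we have $\rho\beta\le1$. Put $K_{ij}=\kappa_\beta(X_i,X_j)$ for $i\ne j$, and $K_{ii}=0$.

Couple the unedited graph with a subgraph whose edges are conditionally independent with probabilities $\rho K_{ij}$. Let $A'$ be the adjacency matrix of this subgraph. For fixed sign vectors $f,f'$ and given positions, $f^\top(A'-\rho K)f'$ is a sum of independent centered terms bounded by $2$, with total variance at most $2n^2\rho\beta$. Bernstein's inequality and a union bound give, for every $x>0$,
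$$
\mathbb P(\|A'/\rho-K\|_\square>x)\le4^n\exp\Big(-\frac{x^2n^2\rho}{4\beta+4x/3}\Big)\to0 .
$$
The remaining edges of the unedited graph contribute to $A/\rho$ a matrix of expected cut norm at most $\varepsilon^2/2$. The edits contribute $o(1)$. By Markov's inequality,
$$
\mathbb P(\|A/\rho-K\|_\square\le\varepsilon)\ge1-\varepsilon-o(1).
$$

On this event take $t$ from Lemma 7, and let $g_X=(g(X_i))_{i\le n}$. The vector $M_{\Pi_t}g_X/n$ is constant on the cells of $\Pi_t$, and hence on those of $\Pi_{t_0}$, where $t_0=\lceil\beta^2/\varepsilon^2\rceil$. Its mean absolute distance from $Kg_X/n$ is at most $(1+3/c)\varepsilon$. Conditioning on $X_i$ and bounding the variance gives
$$
\mathbb E\big|(Kg_X/n)_i-\kappa g(X_i)\big|\le2\beta/\sqrt n+\varepsilon^2/2 .
$$
Thus $\limsup_na_{n,t_0}(\kappa g)\le(3+3/c)\varepsilon$, which proves the claim.

Every set in $\mathcal A$ can be approximated in measure by sets determined by finitely many functions $\kappa g$. Bounded Lipschitz functions are dense in $L_1$ of any Borel probability measure on a Euclidean space. It follows that the indicator of every set in $\mathcal A$ is resolved.

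Let $h^*$ attain $R^*$, and let $z^y$ be the minimizing vector for $\phi_y:=\mathbf 1[h^*=y]$. Label each cell by a maximizer of $z^y$ over $y$. If the label given to $i$ differs from $h^*(X_i)$, then $|\phi_y(X_i)-z_i^y|\ge1/2$ for some $y$. Therefore
$$
\mathbb E\,e(\Pi_t,[n])\le R^*+2\sum_ya_{n,t}(\phi_y),
$$
and the lemma follows. ∎

**Proof of Theorem 2.** Condition on the positions, the labels and the possibly edited graph, and apply Proposition 1. For fixed $t$ we have $|\Pi_t|\le4^t$, so the penalty tends to zero. Lemma 8 then bounds the limit superior of the error by $R^*$. In the basic model, Proposition 3 gives the matching lower bound. ∎

## Appendix C. Proof at arbitrary sparsity

### C.1 Symmetry passes to the components

**Lemma 9.** *For every $D\ge1$ there are a constant $C_D$ and a sequence $\varepsilon_t\to0$ with the following property. Let $0<\rho\le1/2$ and $k\rho\le D$. Let $(\xi,Y)$ be any random element of $[0,1]^k\times\mathcal Y$. Given $(\xi,Y)$, let $N\subseteq[k]$ contain each $i$ independently with probability $\rho\xi_i$. Put*
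$$
p(J):=\mathbb P(N=J),\qquad p^y(J):=\mathbb P(N=J,\,Y=y).
$$

*(a) For every $t\ge1$, some partition $\Sigma$ with at most $t$ cells satisfies $\Delta(p,\Sigma)\le\varepsilon_t$.*

*(b) For every partition $\Sigma$ and every label $y$,*
$$
\Delta(p^y,\Sigma)\le C_D\Big(\rho+\sqrt{\Delta(p,\Sigma)}\Big)^{1/4}.
$$

*Proof.* Set $u_i:=(\xi_i-1)\sqrt{\rho/(1-\rho)}$, so that the Euclidean norm satisfies $|u|^2\le2D$. Given a partition $\Sigma$, write $\bar a$ for the vector obtained by averaging $a\in\mathbb R^k$ within cells, and put $a^\perp:=a-\bar a$. Primes denote an independent copy of $(\xi,Y)$. Define
$$
\omega(\Sigma):=\mathbb E\,(u^\perp\cdot u'^\perp)^2 .
$$

*Step 1: small $\omega$ implies small asymmetry.* Let $\nu$ be the law of a set that contains each element of $[k]$ independently with probability $\rho$. Put
$$
\chi_i(J):=\frac{\mathbf 1[i\in J]-\rho}{\sqrt{\rho(1-\rho)}},\qquad \Lambda_a:=\prod_{i=1}^k(1+a_i\chi_i).
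$$
The $i$th factor of $\Lambda_u$ equals $\xi_i$ if $i\in J$, and $(1-\rho\xi_i)/(1-\rho)$ otherwise. Thus $\Lambda_u$ is the conditional density of $N$ with respect to $\nu$.

The products $\prod_{i\in I}\chi_i$, for $I\subseteq[k]$, are orthonormal in $L_2(\nu)$. Hence, for every finite signed measure $\sigma$ of bounded support in $\mathbb R^k$,
$$
\begin{aligned}
\Big\|\int\Lambda_a\,d\sigma(a)\Big\|_{L_2(\nu)}^2
&=\sum_{I\subseteq[k]}\Big(\int\prod_{i\in I}a_i\,d\sigma\Big)^2\\
&\le\sum_{j\ge0}\frac1{j!}\sum_{i_1,\dots,i_j}\Big(\int a_{i_1}\cdots a_{i_j}\,d\sigma\Big)^2
=\iint e^{a\cdot a'}\,d\sigma(a)\,d\sigma(a').
\end{aligned}\tag{3}
$$
The inequality only adds the terms with repeated indices.

Let $w=\mathbf 1[Y=y]$. The density of $p^y$ is $\mathbb E[w\Lambda_u]$. Since $\nu$ is permutation invariant, $S_\Sigma$ is an orthogonal projection in $L_2(\nu)$, and it fixes $\mathbb E[w\Lambda_{\bar u}]$. Apply (3) to the difference of the $w$-weighted laws of $u$ and $\bar u$. Using $\bar u\cdot u'=u\cdot\bar u'=\bar u\cdot\bar u'$, we obtain
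$$
\begin{aligned}
\Delta(p^y,\Sigma)^2
&\le\big\|\mathbb E[w(\Lambda_u-\Lambda_{\bar u})]\big\|_{L_2(\nu)}^2
\le\mathbb E\big[ww'(e^{u\cdot u'}-e^{\bar u\cdot\bar u'})\big]\\
&\le e^{2D}\,\mathbb E|u^\perp\cdot u'^\perp|\le e^{2D}\sqrt{\omega(\Sigma)} .
\end{aligned}\tag{4}
$$
Taking $w=1$ gives the same bound for $p$.

*Step 2: proof of (a).* Let $j$ be the largest positive integer with $j^j\le t$. Draw independent copies $\xi^1,\dots,\xi^j$ of $\xi$, with corresponding vectors $u^1,\dots,u^j$. In the Frobenius norm,
$$
\mathbb E\Big\|\mathbb E[uu^\top]-\frac1j\sum_{l=1}^ju^l(u^l)^\top\Big\|_F^2\le\frac{4D^2}j .
$$
Fix a realization for which the squared norm is at most this bound.

Divide $[0,1]$ into $j$ equal intervals, and group the indices $i\in[k]$ by the intervals containing $\xi_i^1,\dots,\xi_i^j$. The resulting partition $\Sigma$ has at most $j^j$ cells, and $|(u^l)^\perp|^2\le2D/j^2$ for each $l$. Multiplying on both sides by the orthogonal projection $a\mapsto a^\perp$ does not increase the Frobenius norm. Hence
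$$
\sqrt{\omega(\Sigma)}=\big\|\mathbb E[u^\perp(u^\perp)^\top]\big\|_F\le\frac{2D}{\sqrt j}+\frac{2D}{j^2}.
$$
Together with (4), this proves (a).

*Step 3: proof of (b).* Fix any $\Sigma$. Let $f\in[-1,1]^k$ sum to zero on each cell, and put
$$
\phi(J):=\sum_{i,j\in J,\ i\ne j}f_if_j .
$$
Under a uniform cell-preserving permutation, the mean of $f_if_j$ is zero if $i$ and $j$ lie in different cells. If they are distinct members of a cell $C$, the mean is $-\sum_{l\in C}f_l^2/(|C|(|C|-1))$. Thus $S_\Sigma\phi\le0$, and so $\sum_J\phi(J)S_\Sigma p(J)\le0$. On the other hand,
$$
\sum_J\phi(J)p(J)=\rho^2\,\mathbb E\Big[(\xi\cdot f)^2-\sum_i\xi_i^2f_i^2\Big]\ge\rho^2\,\mathbb E(\xi\cdot f)^2-D\rho .
$$

We have $|\phi(J)|\le|J|^2$, and $|J|$ has the same law under $p$ and $S_\Sigma p$. The $l$th factorial moment of $|N|$ is at most $D^l$, so $\mathbb E|N|^4\le(D+2)^4$. By Cauchy–Schwarz,
$$
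\rho^2\,\mathbb E(\xi\cdot f)^2\le D\rho+\sum_J|J|^2\,|p(J)-S_\Sigma p(J)|\le D\rho+(D+2)^2\sqrt{2\Delta(p,\Sigma)} .
$$

Apply this with $f=\xi'^\perp$ and average over $\xi'$. Since $u^\perp\cdot u'^\perp=\frac\rho{1-\rho}\,\xi\cdot\xi'^\perp$, we get
$$
\omega(\Sigma)\le4D\rho+4(D+2)^2\sqrt{2\Delta(p,\Sigma)} .
$$
Substituting this in (4) proves (b). ∎

### C.2 The mixture of block models

**Lemma 10.** *Let $P_n$ be the true law of $(G,Y_1,\dots,Y_n)$. If $n\rho_n\to d\in[0,\infty)$, then $\operatorname{KL}(P_n\|Q_n)=o(n)$.*

*Proof.* Fix $\varepsilon>0$. Step functions on finite product partitions are dense in $L_2(\mu\otimes\mu)$. Hence there are a measurable $\tau:\mathcal X\to[b]$ and a symmetric rational matrix $B$, with entries at least $\varepsilon$, such that $\kappa'(x,x'):=B_{\tau(x)\tau(x')}$ satisfies $\|d\kappa-\kappa'\|_2\le2\varepsilon$. Choose a positive rational $\pi$ such that the law of $(\tau(X),Y)$ has relative entropy at most $\varepsilon$ with respect to $\pi$.

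For large $n$, this block model has weight at least $1/n$ in $Q_n$, and all entries of $B/n$ are at most $1/2$. Revealing the types can only increase relative entropy. The chain rule and convexity therefore give
$$
\operatorname{KL}(P_n\|Q_n)\le\ln n+n\varepsilon+\binom n2\,\mathbb E\operatorname{kl}\big(\rho_n\kappa(X_1,X_2),\,\kappa'(X_1,X_2)/n\big),
$$
where $\operatorname{kl}$ is the relative entropy of two Bernoulli laws. Since $\operatorname{kl}(a,a')\le(a-a')^2/(a'(1-a'))$, the last term is at most
$$
\frac n\varepsilon\|n\rho_n\kappa-\kappa'\|_2^2\le n(4\varepsilon+o(1)).
$$
As $\varepsilon$ is arbitrary, the lemma follows. ∎

### C.3 Proof of Theorem 4

It suffices to treat subsequences along which $n\rho_n\to d\in[0,\infty]$.

Suppose first that $d=\infty$. The set $H$ is uniform and independent of the graph and labels. Restricting an optimal labeling of the cells to $H$ gives $\mathbb E\,e(\Pi_t|_H,H)\le\mathbb E\,e(\Pi_t,[n])$. Proposition 1 and Lemma 8 bound the limit superior of the error by $R^*$, and $R^*\le r(n',\ell_n,\rho_n)$ by Proposition 3.

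Now let $d<\infty$ and $D:=d+1$. For large $n$ we have $\rho\le1/2$ and $n\rho\le D$. Fix an integer $t\ge2/\delta$. Condition on the vertex sets chosen by the algorithm, which are independent of the positions, labels and graph, and use the numbering of Algorithm 2. Since $n_0=n-o(n)$, every possible value of $k_t$ is at least $n'-1$ for large $n$.

*The oracle's information.* The observed labels outside $H$ are those of the first $\ell_0:=m_n-2s+1$ vertices. Let
$$
Z:=(Y_i)_{\ell_0<i\le\ell_n},\qquad F_k:=(O_k,Z).
$$
The vector $Z$, which may be empty, has $o(n)$ entries. For $n'-1\le k<n_0$, define
$$
p_k^y(J):=\mathbb P\big(N(v)\cap[k]=J,\ Y_v=y\mid F_k\big),\qquad p_k:=\sum_yp_k^y .
$$
The pair $(F_k,N(v)\cap[k])$ determines the graph on $[n'-1]\cup\{v\}$ and the labels of $[\ell_n]$. The optimal error given this pair is therefore no larger than the oracle risk:
$$
\mathbb E\Big[1-\sum_J\max_yp_k^y(J)\Big]\le r(n',\ell_n,\rho). \tag{5}
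$$

*LinkVote predicts the neighborhood.* For these $k$, the variable $F_k$ involves only vertices in $[k]$. By exchangeability, $p_k$ is also the conditional law of $N(k+1)\cap[k]$ given $F_k$.

Write $O=O_{n_0}$, and let $P_O$ and $Q_O$ be its laws under $P_n$ and $Q_n$. The mutual information $I(O;Z)$ is at most the entropy of $Z$, which is $o(n)$. Hence, by Lemma 10,
$$
\mathbb E\operatorname{KL}(P_{O\mid Z}\|Q_O)=\operatorname{KL}(P_O\|Q_O)+I(O;Z)=o(n).
$$
Expand the left side by the chain rule, revealing one vertex at a time, first its edges to earlier vertices and then its label if observed. All terms are nonnegative, so
$$
\sum_{k=n'-1}^{n_0-1}\mathbb E\operatorname{KL}(p_k\|q_k)=o(n).
$$
From now on $k=k_t$. This index is independent of the data and uniform on at least $n_0/t$ of these values. The inequalities of Pinsker and Jensen give $\mathbb E\|p_k-q_k\|_1\to0$.

*The partition is good for every label.* Conditionally on $k$ and $F_k$, Lemma 9 applies with $\xi=(\kappa(X_v,X_i))_{i\le k}$ and $Y=Y_v$. For every partition $\Sigma$,
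$$
|\Delta(p_k,\Sigma)-\Delta(q_k,\Sigma)|\le2\|p_k-q_k\|_1 .
$$
The choice of $\Sigma_t$ and Lemma 9(a) thus give $\Delta(p_k,\Sigma_t)\le\varepsilon_t+4\|p_k-q_k\|_1$. By Lemma 9(b) and Jensen's inequality,
$$
\limsup_{n\to\infty}\mathbb E\sum_y\Delta(p_k^y,\Sigma_t)\le|\mathcal Y|\,C_D\,\varepsilon_t^{1/8}. \tag{6}
$$

*Signatures suffice.* Let $h(J)$ be the first label that maximizes $S_{\Sigma_t}p_k^y(J)$. This classifier is determined by $(k,F_k)$, and it depends on $J$ only through the counts $(|J\cap C|)_{C\in\Sigma_t}$. Symmetrization preserves the total mass of each count vector. The conditional probability that $h(N(v)\cap[k])=Y_v$ is therefore
$$
\sum_Jp_k^{h(J)}(J)=\sum_J\max_yS_{\Sigma_t}p_k^y(J)\ge\sum_J\max_yp_k^y(J)-\sum_y\Delta(p_k^y,\Sigma_t).
$$

Evaluate $h$ at the capped counts to obtain a labeling of the cells of $\Gamma_t$. Capping changes the counts of $v$ with probability at most $D/t$, by Markov's inequality. By exchangeability, every member of $H$ has the same probability of error as $v$. Using (5),
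$$
\mathbb E\,e(\Gamma_t,H)\le r(n',\ell_n,\rho)+\mathbb E\sum_y\Delta(p_k^y,\Sigma_t)+D/t. \tag{7}
$$

Finally, remove the conditioning on the vertex sets and apply Proposition 1. Since $t$ is fixed and $s\to\infty$, the partition $\Gamma_t$ is eventually listed and its penalty tends to zero. By (6) and (7),
$$
\limsup_{n\to\infty}\big[\operatorname{err}(\mathrm{LinkVote};n,m_n,\rho_n)-r(n',\ell_n,\rho_n)\big]\le|\mathcal Y|\,C_D\,\varepsilon_t^{1/8}+D/t .
$$
Letting $t\to\infty$ proves the theorem. ∎

### C.4 Proof of Corollary 5

Put $f_\rho(n):=r(n,m_n,\rho)$ for $n\ge3$, and $f_\rho(n):=1$ for smaller $n$. This function is nonincreasing, since a rule may discard vertices and labels.

Fix $\delta\in(0,1)$ and apply Theorem 4 with $\ell_n=m_{n'}$. The theorem holds for every sequence $\rho_n$, including one that nearly maximizes the difference at each $n$. Hence, uniformly in $\rho$,
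$$
0\le\operatorname{err}(\mathrm{LinkVote};n,m_n,\rho)-f_\rho(n)\le f_\rho(n')-f_\rho(n)+o(1).
$$
In the sum $\sum_{n\le\bar n}(f_\rho(n')-f_\rho(n))$, the decrement $f_\rho(j)-f_\rho(j+1)$ appears once for each $n$ with $n'\le j<n$. There are at most $\delta\bar n+1$ such $n$, and the decrements sum to at most one. The average in the corollary is therefore at most $\delta+o(1)$, uniformly in $\rho$. Let $\delta\to0$. ∎
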